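\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Necessary and Sufficient Condition for Safe Practical Consensus in Prescribed Time Under Nonidentical Multiplicative Attacks on All Sensors and Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider uncertain strict-feedback agents whose sensor and actuator signals are all multiplied by unknown time-varying attack weights. The weights may differ between agents, even on the outputs. They are bounded, bounded away from zero and of fixed sign, and the sensor weights are Lipschitz. The communication graph is strongly connected and is not attacked. We ask that the true outputs stay near the range of their initial values and agree, to any accuracy, in any prescribed time, and under any known bound on attacks, uncertainties and initial states. We prove that this is possible with bounded signals if and only if no agent has a \emph{hidden scaling}, a scaling symmetry of its dynamics up to terms that the uncertainties can absorb. Each controller uses its agent's nonlinearities, known up to parameters, to calibrate the attacked output sensor. If no bound is known, the same condition gives exact asymptotic consensus with bounded outputs and possibly unbounded internal signals. For agents disturbed in every equation, this unboundedness is unavoidable at a nonzero consensus value. For disturbance-free integrator chains with a known analytic drift, the condition says that the drift is not odd or, if the sensor weights are positive, that it is not linear.
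\end{abstract}

\section{Introduction}

Consensus of a multiagent system (MAS) is a requirement on physical outputs, but the controllers see only measurements. A deception attack separates the two. In a widely used model, every sensor signal and every actuator command is multiplied by an unknown time-varying weight. No sensor is then trustworthy, so secure estimation based on a majority of intact sensors \cite{fawzi} does not apply.

Adaptive control is the usual response to simultaneous sensor and actuator attacks. It has been developed for single plants \cite{jin}, for leader-following networks \cite{meng,wangniu}, and for leaderless networks of nonlinear agents \cite{gao,yu}. In \cite{gao}, the attack weights are common to all agents. Yu, Wang and Yan \cite{yu}, whose work is our starting point, allow different weights on the internal states and the inputs of second-order agents. They keep a common weight on the outputs \cite[Remark 3]{yu}.

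That remaining assumption is central to the approach. The corrupted outputs are driven to a common value $s_0$, so the true output of agent $i$ is driven to $s_0$ divided by its output weight. With different weights, the agents agree in their measurements and disagree physically. Even with a common weight, the attacker chooses the value on which they agree. A settling time and a limit on output transients are also left open \cite[Remark 8]{yu}. The underlying question is whether any controller can recover the true scale of an output when every local channel is attacked.

Symmetry is a known obstruction. Ueda and Kwon \cite{ueda} use scaling and reflection symmetries of a mobile robot to build undetectable attacks with constant weights. They detect such attacks by adding a nonlinear signature function, and nonlinear auxiliary sensors are used for detection in \cite{griffioen}. Symmetries also govern parameter identifiability and sensor calibration \cite{yates,martinelli}. These works do not settle our question. Here the weights vary in time, so their derivatives can imitate part of the dynamics. Disturbances and unknown time-varying coefficients can imitate other parts. Moreover, calibration has to be repeated forever without displacing the output.

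This paper answers the question for strict-feedback agents of any order $n\ge2$. The contributions are as follows.

(1) We give a necessary and sufficient condition, called scale rigidity, for safe practical consensus to be achievable in every prescribed time and under every known uncertainty bound (Theorem~\ref{t1}). No weights are assumed equal and no sensor is added. Under this condition, the true outputs follow the attack-free linear consensus trajectory from the true initial outputs, to any chosen accuracy and for all time. Without it, even centralized control fails. We know of no earlier exact condition for this attack model.

(2) If no bound is known, one protocol gives global exact asymptotic consensus of scale-rigid agents, at a value that the attacker cannot influence. Its internal signals may be unbounded. For agents disturbed in every equation, this is necessary unless the consensus value is zero (Theorem~\ref{t2}).

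(3) We make the condition explicit for two classes (Theorem~\ref{t3}). A disturbance-free integrator chain with a known analytic drift is scale-rigid under positive sensor weights exactly when it is nonlinear. In the second-order model of \cite{yu}, rigidity is decided by the growth of the drift in the second state.

Section~\ref{s2} states the problem and the condition. Section~\ref{s3} contains the design and the theorems. Section~\ref{s4} gives examples, and Section~\ref{s5} concludes.

\emph{Notations:} $|\cdot|$ is the maximum norm, $\bar x_j=(x_1,\dots,x_j)$, and $\mathbf 1$ is the vector of ones. The indicator $1_{j\in A}$ is $1$ if $j\in A$ and $0$ otherwise. For $E\in\R^n$, $e^E=\diag\{e^{E_1},\dots,e^{E_n}\}$. For an invertible diagonal matrix $Q$ and a vector field $\psi$, we write $Q_*\psi(z)=Q\psi(Q^{-1}z)$. Thus $(QQ')_*=Q_*Q'_*$.

\section{Problem Formulation}\label{s2}

\subsection{System Model}

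There are $N\ge2$ agents, which may differ in order and in dynamics. We omit the agent index $i$ when one agent is discussed. Each agent obeys
\begin{equation}\label{plant}
\dot x_j=f_j(\bar x_j,\theta)+g_j(t)x_{j+1}+o_j(t),\quad j=1,\dots,n,\qquad y=x_1,
\end{equation}
where $n\ge2$ and $x_{n+1}=\check u$ is the input that reaches the actuator. The parameter $\theta$ is unknown and lies in a known nonempty closed subset $\Theta$ of a Euclidean space. The functions $f_j$ are known, jointly continuous, and locally Lipschitz in $\bar x_j$.

Two known index sets locate the remaining uncertainty. The coefficient $g_j$ is unknown for $j\in\cU\subseteq\{1,\dots,n-1\}$ and for $j=n$, and $g_j\equiv1$ otherwise. The disturbance $o_j$ is unknown for $j\in\cD\subseteq\{1,\dots,n\}$, and $o_j\equiv0$ otherwise. The structure studied in \cite{yu} is $n=2$, $\cU=\{1\}$, $\cD=\{1,2\}$.

\subsection{Network Topology}

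The agents communicate over a strongly connected directed graph with unit weights, neighbor sets $\mathbf N_i$ and Laplacian $\cL$. As in \cite{yu}, messages between agents are not attacked.

\begin{lemma}[\cite{olfati}]\label{lgraph}
The matrix $e^{-\cL t}$ is row stochastic for $t\ge0$. It tends to $\mathbf 1h^T$ as $t\to\infty$, where $h$ is the positive vector with $h^T\cL=0$ and $h^T\mathbf 1=1$.
\end{lemma}

\subsection{Attack Behavior}

The controller of an agent receives $z$ and sends $u$, where
\begin{equation}\label{attack}
z_j=\varrho_j(t)x_j,\quad j=1,\dots,n,\qquad \check u=\varrho_a(t)u .
\end{equation}
No relation is assumed between the weights of different channels or agents. The signs of the sensor weights lie in a known set $S$. We take $S=\{-1,1\}$ if sensors can be reversed, and $S=\{1\}$ if they cannot. The signs of $\varrho_a$ and of the unknown $g_j$ are always unknown.

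Put $P=\diag\{\varrho_j\}$, $p_j=\ln|\varrho_j|$, $a_j=g_j\varrho_j/\varrho_{j+1}$ for $j<n$, $a_n=g_n\varrho_n\varrho_a$, and $z_{n+1}=u$. Define
\begin{equation}\label{phi}
\phi^\theta_j(x)=f_j(\bar x_j,\theta)+1_{j\notin\cU\cup\{n\}}\,x_{j+1},\qquad
\omega_j(z)=1_{j\in\cD}+1_{j\in\cU}|z_{j+1}| .
\end{equation}
The field $\phi^\theta$ is the time-invariant part of \eqref{plant}, and $\omega_j$ measures the uncertain part when $u=0$. The measured state satisfies
\begin{equation}\label{meas}
\dot z_j=[P_*\phi^\theta]_j(z)+\dot p_jz_j+1_{j\in\cU\cup\{n\}}\,a_jz_{j+1}+\varrho_jo_j .
\end{equation}

\subsection{Control Objective}

A \emph{scenario} is a choice of parameters, initial states, coefficients, disturbances and attack weights for all agents.

\begin{assumption}\label{ass}
Each scenario has a \emph{level} $B\ge1$, meaning that the following hold for every agent.
\begin{itemize}
\item $|\theta|\le B$ and $|x(0)|\le B$, and $o_j$ is measurable with $|o_j|\le B$.
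\item Each of $g_j,\varrho_j,\varrho_a$ is measurable, has constant sign, and has modulus in $[1/B,B]$.
\item Each sensor weight $\varrho_j$ is Lipschitz with constant $B$.
\end{itemize}
\end{assumption}

We consider only levels for which every set $\Theta_B=\{\theta\in\Theta:|\theta|\le B\}$ is nonempty. At level $B$ we have $|\dot p|\le B^2$, and \eqref{meas} can also be written as
\begin{equation}\label{chain}
\dot z_j=a_jz_{j+1}+d_j,\qquad B^{-3}\le|a_j|\le B^3,\qquad |d_j|\le\beta(|\bar z_j|).
\end{equation}
Here $a_j$ has constant sign, and
\[
\beta(R)=B^2(R+1)+B\max\{|f_j(\xi,\theta)|:\ j\le n,\ |\xi|\le BR,\ \theta\in\Theta_B\}.
\]

A \emph{protocol} is a deterministic causal rule that maps the measurements of all agents to their inputs, such that closed-loop solutions are unique on each interval $[0,t]$. Our impossibility results apply to all protocols, and the protocols that we construct are distributed.

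A protocol solves problem $\mathcal P(B,\epsilon,T)$ if the following hold in every scenario of level $B$.
\begin{itemize}
\item[] (O1) \emph{Boundedness.} All states and inputs are defined and bounded on $[0,\infty)$.
\item[] (O2) \emph{Safety.} $\min_{i'}y_{i'}(0)-\epsilon\le y_i(t)\le\max_{i'}y_{i'}(0)+\epsilon$ for all $i$ and $t\ge0$.
\item[] (O3) \emph{Agreement.} $|y_i(t)-y_{i'}(t)|\le\epsilon$ for all $i,i'$ and $t\ge T$.
\end{itemize}

\begin{remark}
Up to the tolerance $\epsilon$, (O2) is the usual safety condition of resilient consensus \cite{leblanc}. It excludes output spikes. It also excludes the trivial solution of sending all outputs to zero, the one value that \eqref{attack} cannot distort.
\end{remark}

Let $V\subseteq\R^n$ be a linear subspace, $I$ a nonempty open interval, and $K\ge1$. For two vector fields, we write $\psi\approx\psi'$ mod $(V,I,K)$ if for every $z\in I\times\R^{n-1}$ there is a $\kappa\in V$ such that
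\begin{equation}\label{approx}
|\kappa|\le K,\qquad |\psi_j(z)-\psi'_j(z)+\kappa_jz_j|\le K\omega_j(z),\quad j=1,\dots,n .
\end{equation}
The vector $\kappa$ plays the role of $\dot p$ in \eqref{meas}.

\begin{definition}\label{def}
An agent has a \emph{hidden scaling} if there are $\theta,\theta'\in\Theta$, a matrix $\Lambda=\diag\{\lambda_j\}$ with $\sgn\lambda_j\in S$ and $\lambda_1\ne1$, and a triple $(V,I,K)$ such that
\begin{equation}\label{hidden}
(e^E\Lambda)_*\phi^\theta\approx\phi^{\theta'}\ \text{ mod }(V,I,K)\qquad\text{for all }E\in V\text{ with }|E|\le1/K .
\end{equation}
An agent with no hidden scaling is \emph{scale-rigid}.
\end{definition}

\begin{remark}
For $V=\{0\}$, \eqref{hidden} says that a rescaled model matches another model up to terms that $o_j$ and $g_j$ can absorb. For $V\ne\{0\}$, the attacker also hides part of the mismatch in the rates of the weights. This moves the weights along $V$, so the match must persist along $V$. The definition involves only $f$, $\Theta$, $\cU$, $\cD$ and $S$.
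\end{remark}

\begin{lemma}\label{lrules}
Fix $V$. The relation $\approx$ is symmetric. It is transitive if the intervals are intersected and the constants are added. Let $Q=\diag\{q_j\}$ with $1/c\le|q_j|\le c$. Then $\psi\approx\psi'$ mod $(V,I,K)$ implies $Q_*\psi\approx Q_*\psi'$ mod $(V,q_1I,c^2K)$.
\end{lemma}

\begin{IEEEproof}
For symmetry, negate $\kappa$. For transitivity, add the two vectors $\kappa$. For the last claim, multiply \eqref{approx} at the point $Q^{-1}z$ by $|q_j|$, and use $|q_j|\omega_j(Q^{-1}z)\le c^2\omega_j(z)$.
\end{IEEEproof}

\section{Design of Distributed Self-Calibrating Resilient Controllers}\label{s3}

\subsection{Distributed Reference Systems}

As in \cite{gao,yu}, each agent runs a reference system. We use
\begin{equation}\label{ref}
\dot s_i=-\gamma\sum\nolimits_{i'\in\mathbf N_i}(s_i-s_{i'}),\qquad\gamma>0 .
\end{equation}
Only $s_i$ is transmitted. The local controller must make the true output follow $s_i$, and for this it needs an estimate of $\varrho_1$.

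\subsection{Distributed Resilient Controllers}

The controller repeats one experiment. It visits finitely many measured states that have almost the same first coordinate. At each of them it briefly applies $u=0$, a command that the attack cannot alter, and records the motion. Steps 1 and 2 construct this experiment. Neither step uses the bound on $x(0)$, so the experiment can start at any time.

\emph{Step 1: Steering.} We combine nested proportional feedback, in the spirit of \cite{bech}, with a monitored search over the unknown signs, in the spirit of \cite{fu}.

\begin{lemma}\label{lsteer}
Let $B,R\ge1$, $\nu\in(0,1]$ and $\Delta>0$. There is a constant $R'$ with the following property. If $|z(t_0)|\le R$ and $|\zeta|\le R$, then a feedback with finitely many switches, started at $t_0$, stops at some time $t'\le t_0+\Delta$ and satisfies:

(a) In a scenario of any level, $|z|,|u|\le R'$ on $[t_0,t']$, and $z_1$ stays within $\nu$ of the segment joining $z_1(t_0)$ and $\zeta_1$.

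(b) In a scenario of level $B$, $|z(t')-\zeta|\le\nu$.
\end{lemma}

\begin{IEEEproof}
Put $\eta=\nu/(n2^n)$. A \emph{trial} uses a guess $\sigma\in\{-1,1\}^n$ of the signs of the $a_l$ and runs stages $j=1,\dots,n$ in this order. Stage $j$ moves $z_j$ to $\zeta_j$. To describe it, let $z^0$ be the measured state at its start, put $z^0_{n+1}=0$, and let $R_0$ be a known bound on $|z^0|$ and $|\zeta|$. Choose a duration $\Delta_0\le\Delta/(n2^n)$ such that
\begin{equation}\label{short}
\Delta_0\,[B^3(R_0+1)+\beta(R_0+1)]<\eta .
\end{equation}
Let $\alpha_{j-1}(t)$ move at constant speed from $z^0_j$ to $\zeta_j$ in time $\Delta_0$. Set $e_l=z_l-z_l^0$ for $l<j$, and
\begin{equation}\label{law}
e_l=z_l-\alpha_{l-1},\qquad \alpha_l=z^0_{l+1}-\sigma_lb_le_l\quad(j\le l\le n),\qquad u=\alpha_n ,
\end{equation}
with gains $b_l>0$ chosen below. All errors start at zero. If $\max_l|e_l|$ reaches $\eta$, the trial is abandoned and the next guess is tried. The feedback stops after the first completed trial, or when all guesses have been used.

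In any scenario, during the stage,
\begin{equation}\label{box}
|z_l|\le R_0+1\quad(l\le j),\qquad |z_{l+1}|\le R_0+1+b_l\quad(j\le l\le n).
\end{equation}
This gives the bound $R_0$ for the next stage. There are at most $n2^n$ stages, so we obtain $R'$. Each stage increases the distance of $z_1$ from the segment in (a) by at most $\eta$. This proves (a). A completed trial ends with $|z-\zeta|\le n\eta\le\nu$, because stage $j$ leaves $z_j$ within $\eta$ of $\zeta_j$ and each later stage moves it by at most $\eta$.

It remains to choose the gains so that the correct guess is not abandoned at level $B$. For $l<j$, \eqref{chain}, \eqref{short} and \eqref{box} give $|e_l|<\eta$. For $l\ge j$, with $e_{n+1}=0$,
\[
\dot e_l=-|a_l|b_le_l+W_l,\qquad W_l=a_l(z^0_{l+1}+e_{l+1})+d_l-\dot\alpha_{l-1}.
\]
By induction on $l$, we have $|W_l|\le C_l$ with $C_l$ depending only on $B,R_0,\Delta_0$ and $b_j,\dots,b_{l-1}$. Indeed, $d_l$ is bounded through \eqref{box}, $|\dot\alpha_{j-1}|\le2R_0/\Delta_0$, and $|\dot\alpha_{l-1}|\le b_{l-1}(B^3b_{l-1}+C_{l-1})$ for $l>j$. The choice $b_l=2B^3C_l/\eta$ gives $|e_l|\le\eta/2$. This proves (b).
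\end{IEEEproof}

\emph{Step 2: Calibration.} Fix a level $B$, an accuracy $\delta\in(0,1]$, a duration $\tau>0$ and a nonempty open interval $I$, called the window. Time is counted from the start of the experiment.

Take a sequence $(\zeta^q,\tau_q)_{q\ge1}$ that is dense in $(I\times\R^{n-1})\times(0,\tau)$. Choose nonempty intervals $J_q=[\tau_q,\tau_q+l_q)\subseteq[0,\tau)$ with $l_{q+1}\le l_q/3$. The \emph{$m$-th schedule} assigns to $t\in[0,\tau)$ the point $\zeta^q$, where $q$ is the largest index at most $m$ with $t\in J_q$. It assigns $\zeta^1$ if there is no such index.

Divide $[0,\tau)$ into finitely many cells $[t_c,t_{c+1})$ of length at most $1/m$, on each of which the schedule has a constant value $\zeta_c$. In cell $c$, the controller steers $z$ to $\zeta_c$ and stops at a time $t'_c$. It then coasts with $u=0$ until $t_{c+1}$ and records
\[
v_c=\frac{z(t_{c+1})-z(t'_c)}{t_{c+1}-t'_c}.
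\]

A \emph{candidate} is a pair $(\theta,P(\cdot))$ with $\theta\in\Theta_B$ and $P(t)=\Sigma e^{p(t)}$. Here $\Sigma$ is a constant diagonal matrix with diagonal entries in $S$, and $p$ is continuous and affine on each cell, with $|p|\le\ln B$ and $|\dot p|\le B^2$. Let $\kappa_c$ be the slope of $p$ on cell $c$. The candidate \emph{fits} the record if
\begin{equation}\label{fit}
\big|v_{c,j}-[P(t_c)_*\phi^\theta]_j(\zeta_c)-\kappa_{c,j}\zeta_{c,j}\big|\le B^3\omega_j(\zeta_c)+1/m\qquad\text{for all }c,j .
\end{equation}
This is a finite system of inequalities in finitely many unknowns.

We choose the cells and the steering so that the truth fits. Put $R_m=1+\max_{q\le m}|\zeta^q|$ and $M=B^3R_m+\beta(R_m)$. For $0<\nu\le\min\{\delta,1/(2m)\}$, use cells of length at most $\nu/(2M)$. Apply Lemma~\ref{lsteer} with accuracy $\nu/3$ and $\Delta=\nu(t_{c+1}-t_c)$. At level $B$, \eqref{chain} then gives
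\begin{equation}\label{coast}
|z(t)-\zeta_c|<\nu\qquad\text{on }[t'_c,t_{c+1}].
\end{equation}
Now average \eqref{meas} over this interval.
\begin{itemize}
\item The first term differs from $[P(t_c)_*\phi^\theta]_j(\zeta_c)$ by an amount that tends to zero with $\nu$, uniformly over cells and scenarios of level $B$. This follows from uniform continuity on compact sets.
\item The averages of $\dot p$ over the coast and over the whole cell differ by at most $2B^2\nu$. So the second term differs from $\zeta_{c,j}$ times the cell average of $\dot p_j$ by at most $3B^2R_m\nu$.
\item The remaining terms have modulus at most $B^3\omega_j(\zeta_c)+B^3\nu$.
\end{itemize}
Fix $\nu$ so small that these three errors sum to at most $1/m$. Then the true $\theta$, the true signs and the piecewise affine interpolant of the true $p$ form a fitting candidate.

The next lemma is the main step of the paper.

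\begin{lemma}\label{lcal}
Let the agent be scale-rigid, and fix $B,\delta,\tau,I$. There is an $m$ such that, for any cells as above and any record, any two fitting candidates satisfy $|P_{11}(0)-P'_{11}(0)|\le\delta$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{a1}.
\end{IEEEproof}

We denote the experiment with this $m$ by $\mathcal E(B,\delta,\tau,I)$. It returns the least value $\hat\varrho$ of $P_{11}(0)$ over the compact set of fitting candidates. At level $B$,
\begin{equation}\label{est}
|\hat\varrho-\varrho_1(0)|\le\delta,\qquad 1/B\le|\hat\varrho|\le B .
\end{equation}

\emph{Step 3: Placing the window.} The experiment is repeated in rounds $k=0,1,\dots$, and round $k$ starts at $T_k=k\tau$. Each window is centered near the measurement that would be seen if $y$ were equal to $s$. Since the experiment keeps $z_1$ near its window, no separate tracking controller is needed. Table~\ref{tab} gives the complete protocol.

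\begin{table}[ht]
\centering
\caption{Protocol of one agent}\label{tab}
\begin{tabular}{ll}
\hline
Window center & $r_k$ is a nearest point of $\delta\mathbb Z$ to $z_1(0)$ if $k=0$, and to $\hat\varrho_{k-1}s(T_k)$ if $k\ge1$.\\
Control input & On $[T_k,T_{k+1})$, run $\mathcal E(B,\delta,\tau,(r_k-\delta,r_k+\delta))$, which returns $\hat\varrho_k$.\\
Reference system & Set $s(\tau)=z_1(0)/\hat\varrho_0$ and run \eqref{ref} for $t\ge\tau$.\\
\hline
\end{tabular}
\end{table}

\subsection{Stability and Solvability Analysis}

\begin{theorem}\label{t1}
Consider agents \eqref{plant} on a strongly connected graph, under attacks \eqref{attack} and Assumption~\ref{ass}. The following are equivalent.

(i) Every agent is scale-rigid.

(ii) For all $B\ge1$, $\epsilon>0$ and $T>0$, some protocol solves $\mathcal P(B,\epsilon,T)$.

If (i) holds, the protocol in Table~\ref{tab} solves $\mathcal P(B,\epsilon,T)$ for suitable $\gamma,\delta,\tau$. The bound in (O1) is then uniform over scenarios of level $B$, and the vector $\mathbf y$ of true outputs satisfies
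\begin{equation}\label{recover}
|\mathbf y(t)-e^{-\gamma\cL t}\mathbf y(0)|\le\epsilon/4\quad(t\ge0),\qquad |y_i(t)-h^T\mathbf y(0)|\le\epsilon/2\quad(t\ge T).
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.} By Lemma~\ref{lgraph}, choose $\gamma$ so that $|(e^{-\gamma\cL t}-\mathbf 1h^T)\xi|\le\epsilon/4$ whenever $t\ge T$ and $|\xi|\le B$. Put $C=(B+1)(1+2\gamma N)$ and take $\delta\le B^{-2}$. For the analysis, set $s_i(t)=s_i(\tau)$ on $[0,\tau]$.

By \eqref{est}, $|s_i(\tau)-y_i(0)|\le B^2\delta\le1$. Lemma~\ref{lgraph} then gives $|s_i|,|\dot s_i|\le C$ and
\begin{equation}\label{sref}
|s_i(t)-[e^{-\gamma\cL t}\mathbf y(0)]_i|\le B^2\delta+C\tau\qquad(t\ge0).
\end{equation}

Fix an agent. For $k\ge1$ and $t\in[T_k,T_{k+2}]$, \eqref{est} gives $|\hat\varrho_{k-1}-\varrho_1(t)|\le\delta+3B\tau$. Therefore
\begin{equation}\label{center}
|r_k-\varrho_1(t)s(t)|\le\delta+C(\delta+3B\tau)+2BC\tau .
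\end{equation}
This also holds for $k=0$, because $z_1(0)=\hat\varrho_0s(0)$.

Put $r_{-1}=r_0$. By \eqref{coast}, $|z_1-r_k|\le2\delta$ during each coast of round $k$. In particular, round $k$ starts with $|z_1-r_{k-1}|\le2\delta$. By Lemma~\ref{lsteer}(a), $z_1$ stays within $3\delta$ of the segment joining $r_{k-1}$ and $r_k$ throughout round $k$. Apply \eqref{center} to both ends of this segment and divide by $|\varrho_1(t)|$. We obtain
\begin{equation}\label{track}
|y(t)-s(t)|\le B[(4+C)\delta+5BC\tau]\qquad(t\ge0).
\end{equation}
For small $\delta$ and $\tau$, \eqref{sref} and \eqref{track} imply \eqref{recover}. Then (O3) follows, and so does (O2), because $e^{-\gamma\cL t}$ is row stochastic.

The centers $r_k$ lie in $\delta\mathbb Z$ and satisfy $|r_k|\le BC+1$. So only finitely many experiments are used. Each cell starts at $z(0)$, where $|z(0)|\le B^2$, or within $\delta$ of one of finitely many points $\zeta_c$. Lemma~\ref{lsteer}(a) and \eqref{coast} now bound $z$, $u$ and $x=P^{-1}z$ uniformly. Each round has finitely many switches, so (O1) holds.

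\emph{Necessity.} Let agent $i$ have a hidden scaling \eqref{hidden}. Pick $r\in I\setminus\{0\}$. Choose $0<T<K^{-2}$ so small that
\[
c_0=\min_{|a|\le KT}|(\lambda_1e^a)^{-1}-1|>0,
\]
and put $c_1=e^{KT}/|\lambda_1|$. Choose $\epsilon>0$ with $[r-\epsilon,r+\epsilon]\subseteq I$ and $(c_1+2)\epsilon<c_0|r|$. Fix admissible parameters for the other agents.

We construct two scenarios. Their levels are bounded in terms of $K,\Lambda,r$ and the parameters alone, so we can fix a common level $B$ in advance. Suppose that a protocol solves $\mathcal P(B,\epsilon,T)$.

In the first scenario, all attack weights are $1$, all disturbances vanish, and every agent starts at $(r,0,\dots,0)$. Agent $i$ has parameter $\theta'$ and $g_j=K+1$ for $j\in\cU$. All other coefficients are $1$. By (O2), all outputs stay within $\epsilon$ of $r$. The measurement $z$ and the input $u$ of agent $i$ therefore satisfy $z_1(t)\in I$ and
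\begin{equation}\label{first}
\dot z_j=\phi_j^{\theta'}(z)+1_{j\in\cU}(K+1)z_{j+1}+1_{j=n}u .
\end{equation}

For $t\in[0,T]$ and $E\in V$ with $|E|\le1/K$, let $F(t,E)$ be the set of $\kappa\in V$ that satisfy \eqref{approx} at $z(t)$, with $\psi=(e^E\Lambda)_*\phi^\theta$ and $\psi'=\phi^{\theta'}$. This set is nonempty by \eqref{hidden}. It is convex and bounded by $K$, and the graph of $F$ is closed. A bounded differential inclusion with closed graph and nonempty convex values has a solution up to the boundary of its domain \cite[Ch.~2, Sec.~1]{aubin}. Since $KT<1/K$, there is a solution of $\dot E\in F(t,E)$, $E(0)=0$, on $[0,T]$. Put $P(t)=e^{E(t)}\Lambda=\diag\{\varrho_j(t)\}$ and
\[
\Gamma_j=\phi_j^{\theta'}(z)-[P_*\phi^\theta]_j(z)-\dot E_jz_j .
\]
Then $|\Gamma_j|\le K\omega_j(z)$, so $\Gamma_j=w_j\omega_j(z)$ for a measurable $w_j$ with $|w_j|\le K$.

The second scenario differs from the first only in agent $i$. This agent has parameter $\theta$, initial state $\Lambda^{-1}z(0)$, sensor weights $P(t)$, and
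\[
o_j=\frac{w_j}{\varrho_j}\ \ (j\in\cD),\qquad
g_j=\frac{\varrho_{j+1}}{\varrho_j}(K+1+w_j\sgn z_{j+1})\ \ (j\in\cU),\qquad
g_n=1,\qquad\varrho_a=\frac1{\varrho_n}.
\]
After time $T$, these signals are continued by admissible constants. The factor in parentheses lies in $[1,2K+1]$, so the level is bounded as claimed. With these choices, \eqref{meas} reduces to \eqref{first} along $(z,u)$.

By causality and uniqueness, both scenarios produce the same measurements and inputs on $[0,T]$. In the second scenario, $y_i(T)=z_1(T)/\varrho_1(T)$ and the other outputs are unchanged. For $i'\ne i$,
\[
|y_i(T)-y_{i'}(T)|\ge c_0|r|-c_1\epsilon-\epsilon>\epsilon .
\]
This contradicts (O3).
\end{IEEEproof}

\begin{remark}
By \eqref{recover}, the attacker can shift the consensus value by at most $\epsilon/2$. On a balanced graph, the agents approximately reach the average of their true initial outputs, although none of them need ever receive a true measurement. If some agent has a hidden scaling with $V=\{0\}$, the necessity proof works on $[0,\infty)$ with $E\equiv0$. Then, for suitable $B$ and $\epsilon$, no value of $T$ makes the problem solvable.
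\end{remark}

Theorem~\ref{t1} uses a known level, whereas the bounds in \cite{yu} are unknown. The next theorem describes what changes in that case.

\begin{theorem}\label{t2}
Consider the setting of Theorem~\ref{t1}.

(i) If every agent is scale-rigid, there is one distributed protocol with the following property. For any chosen reference values $s(0)\in\R^N$ and any scenario of any level, the solution exists on $[0,\infty)$, the outputs are bounded, and $y_i(t)\to h^Ts(0)$ for all $i$.

(ii) Suppose that agent $i$ has $\cD=\{1,\dots,n\}$. Fix $\epsilon\ge0$ and $i'\neq i$, and let a protocol achieve $\limsup_{t\to\infty}|y_i-y_{i'}|\le\epsilon$ in all scenarios of all levels. Then $y_i(t)\to0$ in every scenario in which the state of agent $i$ is bounded.
\end{theorem}

\begin{IEEEproof}
(i) Run \eqref{ref} from $t=0$ with $\gamma=1$. Each agent runs consecutive rounds, with windows placed as in Table~\ref{tab}. Round $k$ now uses the level $B_k=B_0+k$, where $B_0\ge1$ and $\Theta_{B_0}\neq\emptyset$, and it uses $\delta=\tau=1/(k+1)$. The radius $R$ in Lemma~\ref{lsteer} is computed from the current measurement and the target. A round is terminated early if $|z-\zeta_c|\ge1$ during a coast. If this happens, or if no candidate fits, the round returns $\hat\varrho_k=1$.

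By Lemma~\ref{lsteer}(a) and the termination rule, every round has bounded signals and finitely many switches. Let $B$ be the true level. Once $B_k\ge B$, no round ends early, and $\hat\varrho_k$ is within $1/(k+1)$ of the value of $\varrho_1$ at the start of the round. The lengths of these rounds have infinite sum, so the solution is global.

Let $C$ bound $|s_i|$ and $|\dot s_i|$. The derivation of \eqref{track} in round $k$ involves only rounds $k-2$, $k-1$ and $k$. For large $k$, it gives
\[
|y-s|\le\frac{B(4+C+5BC)}{k-1}\qquad\text{during round }k .
\]
Lemma~\ref{lgraph} completes the proof of (i).

(ii) Let the state $x$ of agent $i$ be bounded, and take $\mu>1$. For this agent, replace $x(0)$ by $\mu x(0)$, $\varrho_j$ by $\varrho_j/\mu$, $\varrho_a$ by $\mu\varrho_a$, and $o_j$ by
\begin{equation}\label{absorb}
\mu o_j+\mu f_j(\bar x_j,\theta)-f_j(\mu\bar x_j,\theta).
\end{equation}
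The function \eqref{absorb} is bounded, so this is a scenario of some level. Its state is $\mu x$, and all measurements and inputs are unchanged. Hence $\limsup|\mu y_i-y_{i'}|\le\epsilon$, which gives $(\mu-1)\limsup|y_i|\le2\epsilon$. Let $\mu\to\infty$.
\end{IEEEproof}

\subsection{A Further Discussion of Scale Rigidity}

Definition~\ref{def} takes a simple form for two classes of agents.

\begin{theorem}\label{t3}
(i) Let $\Theta$ be a single point, let $\cU=\cD=\emptyset$, and let $f=(f_1,\dots,f_n)$ be real-analytic on $\R^n$. The agent has a hidden scaling if and only if one of the following holds:
\begin{itemize}
\item $f(x)=Ax+c(x_1)x$ for a matrix $A$ and an analytic scalar function $c$;
\item $S=\{-1,1\}$ and $f$ is odd.
\end{itemize}
In particular, let $f_1\equiv0$. For $S=\{1\}$, the agent is scale-rigid exactly when $f$ is not linear. For $S=\{-1,1\}$, it is scale-rigid exactly when $f$ is not odd.

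(ii) Let $n=2$, $\cU=\{1\}$ and $\cD=\{1,2\}$, and put
\[
D(z;\lambda_1,\lambda_2)=\lambda_2f_2(z_1/\lambda_1,z_2/\lambda_2,\theta)-f_2(z,\theta').
\]
The agent has a hidden scaling if and only if there are $\theta,\theta'\in\Theta$, numbers $\lambda_1\ne1$ and $\lambda_2$ with signs in $S$, and a nonempty bounded open interval $I$ such that one of the following holds:
\begin{itemize}
\item[(a)] $D(z;\lambda_1,\lambda_2)$ is bounded on $I\times\R$;
\item[(b)] for some $c\in\R$, $D(z;\lambda_1\mu^c,\lambda_2\mu)/(1+|z_2|)$ is bounded uniformly for $z\in I\times\R$ and $\mu$ near $1$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{a2}.
\end{IEEEproof}

\begin{remark}
In the linear and odd cases of (i), the failure does not depend on (O2) or on the prescribed time. The expression \eqref{absorb} vanishes for $\mu=2$ and for $\mu=-1$, respectively. So a protocol with asymptotic disagreement at most $\epsilon$ at level $2B$ forces $\limsup|y_i|\le2\epsilon$ at level $B$. One such agent confines the whole network to agreement near zero.
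\end{remark}

\section{Examples}\label{s4}

We take $S=\{-1,1\}$ throughout. Examples 2--4 have the structure of Theorem~\ref{t3}(ii), with arbitrary $f_1$. In these examples, linear growth in $x_2$ is understood to be locally uniform in $(x_1,\theta)$.

\emph{Example 1 (a link under gravity).} Let $n=2$, $\cU=\cD=\emptyset$, $f_1=0$ and $f_2=-\theta_1\cos x_1-\theta_2x_2$. Both parameters are unknown, with $\theta_1\ge\underline\theta>0$. For a hidden scaling, the first component of \eqref{approx} forces $\lambda_1=\lambda_2=\lambda$, $V\subseteq\R\mathbf 1$, and $\kappa=0$ when $z_1\neq0$. The second gives $\lambda\theta_1\cos(z_1/\lambda)=\theta_1'\cos z_1$ on $I$. Hence $\lambda^2=1$ and $\lambda\theta_1=\theta_1'$, so $\lambda=1$. The agent is scale-rigid.

\emph{Example 2 (the agents simulated in \cite{yu}).} If $f_2$ grows at most linearly in $x_2$, condition (b) holds. This covers the four nonlinearities $\psi_{i,2}$ in \cite[Sec.~IV]{yu}. For these agents, statement (ii) of Theorem~\ref{t1} fails when the output weights may differ.

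\emph{Example 3 (drag that depends on altitude).} Let $f_2=-\theta_1e^{-x_1}x_2|x_2|+\chi(x,\theta)$, where $\theta_1\ge\underline\theta>0$ is unknown and $\chi$ grows at most linearly in $x_2$. Both (a) and (b) require $\theta_1e^{-z_1/\lambda_1}/|\lambda_2|=\theta'_1e^{-z_1}$ on $I$. This forces $\lambda_1=1$, so the agent is scale-rigid.

Here two probe points per round are enough. Let $v^\pm$ be the second components of the records at $(r_k\pm\delta/2,Z)$, with $Z$ large. The true signals satisfy \eqref{fit}, which gives
\[
\delta^{-1}\ln(v^-/v^+)=1/\varrho_1(T_k)+O\big((\tau+Z^{-1})/\delta\big).
\]
The implied constant depends only on the model, on $B$ and on a bound for $|r_k|$. With $\tau=\delta^2$ and $Z=\delta^{-2}$, this formula recovers the output weight with error $O(\delta)$. It needs no estimate of $\theta$, of the coefficients $g_j$ or of the other weights.

\emph{Example 4 (the role of $V$).} Let $f_2=x_1x_2-x_2^3$. Then
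\[
D=(\lambda_1^{-1}-1)z_1z_2+(1-\lambda_2^{-2})z_2^3 .
\]
For $\lambda_2=1$, the mismatch is of order $|z_2|$, and at a single instant it could be hidden in $\dot\varrho_2$. However, this would change $\varrho_2$, and the cubic term would reveal the change. Indeed, (b) is impossible and (a) forces $\lambda_1=1$. The agent is scale-rigid.

\section{Conclusion}\label{s5}

Under Assumption~\ref{ass}, safe practical consensus of strict-feedback agents is achievable for all levels, accuracies and prescribed times exactly when no agent has a hidden scaling. For scale-rigid agents, the dynamics supply the calibration that the sensors cannot, and no common output weight is needed. The result concerns solvability. The general design uses high gains and fast switching, and it assumes no additive measurement noise. The proof of Lemma~\ref{lcal} also gives no bound on the number of probes. The least control effort needed for a given accuracy, and the best accuracy under noise, remain to be determined.

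\appendices

\section{Proof of Lemma~\ref{lcal}}\label{a1}

Suppose that no $m$ works. For each $m$, there are then cells, a record, and two fitting candidates $(\theta_m,P_m)$ and $(\theta'_m,P'_m)$ whose entries $P_{11}(0)$ differ by more than $\delta$. We construct a hidden scaling from them.

\emph{1) A limit pair.} By compactness and the Arzel\`a--Ascoli theorem, we can pass to a subsequence along which the sign matrices are constant, $\theta_m\to\theta$, $\theta'_m\to\theta'$, and $p_m\to p$, $p'_m\to p'$ uniformly on $[0,\tau]$. Let $P,P'$ be the limit matrices. Put $\ell_m=p_m-p'_m$ and $\ell=p-p'$. These functions are $2B^2$-Lipschitz, so $\dot\ell_m\to\dot\ell$ weakly-$*$ in $L^\infty$. Also, $|P_{11}(0)-P'_{11}(0)|\ge\delta$.

The set $A_q=J_q\setminus\bigcup_{q'>q}J_{q'}$ has measure at least $l_q/2>0$. For every $m\ge q$, the $m$-th schedule equals $\zeta^q$ on $A_q$. Subtract the inequalities \eqref{fit} of the two candidates. For almost every $t\in A_q$,
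\[
\big|[P_m(t^m)_*\phi^{\theta_m}-P'_m(t^m)_*\phi^{\theta'_m}]_j(\zeta^q)+\dot\ell_{m,j}(t)\zeta^q_j\big|\le2B^3\omega_j(\zeta^q)+2/m,
\]
where $t^m$ is the left end of the cell containing $t$. Since $|t^m-t|\le1/m$, the bracket converges uniformly in $t$. The norm of $L^\infty(A_q)$ is weakly-$*$ lower semicontinuous. Hence, for almost every $t\in A_q$ and all $j$,
\begin{equation}\label{limit}
\big|[P(t)_*\phi^{\theta}-P'(t)_*\phi^{\theta'}]_j(\zeta^q)+\dot\ell_j(t)\zeta^q_j\big|\le2B^3\omega_j(\zeta^q).
\end{equation}

\emph{2) The subspace $V$.} Choose $\tau'\in(0,\tau]$ so small that the intervals $I/P'_{11}(t)$, $0\le t\le\tau'$, contain a common nonempty open interval $I_1$. Let $V$ be the span of the vectors $\dot\ell(t)$ over all points $t\in(0,\tau')$ at which $\ell$ is differentiable. By absolute continuity, $\ell(t)-\ell(\tilde t)\in V$ for $t,\tilde t\in[0,\tau']$.

Fix $t\in[0,\tau']$ and $z\in I\times\R^{n-1}$. By density, and since $l_q\to0$, there are indices $q\to\infty$ along which $\zeta^q\to z$, $\tau_q\to t$ and $J_q\subseteq(0,\tau')$. For each of them, pick a time in $A_q$ at which $\ell$ is differentiable and \eqref{limit} holds. These times tend to $t$. The derivatives of $\ell$ at these times lie in $V$ and are bounded by $2B^2$, so a subsequence converges to some $\kappa\in V$. Passing to the limit in \eqref{limit} shows that
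\[
P(t)_*\phi^\theta\approx P'(t)_*\phi^{\theta'}\ \text{ mod }(V,I,2B^3).
\]
Put $\Lambda(t)=P'(t)^{-1}P(t)$. Lemma~\ref{lrules} gives
\begin{equation}\label{curve}
\Lambda(t)_*\phi^\theta\approx\phi^{\theta'}\ \text{ mod }(V,I_1,2B^5)\qquad\text{for all }t\in[0,\tau'].
\end{equation}
The diagonal entries of $\Lambda(0)$ have signs in $S$, and $\Lambda_{11}(0)\ne1$. If $V=\{0\}$, \eqref{curve} is already a hidden scaling.

\emph{3) From the curve to a neighborhood in $V$.} Let $d=\dim V\ge1$. We use the idea behind Yamabe's theorem on arcwise connected subgroups \cite{yamabe}, and give the argument in full. Choose $t_1,\dots,t_d\in(0,\tau')$ such that $\dot\ell(t_1),\dots,\dot\ell(t_d)$ form a basis of $V$. For small $\xi\in\R^d$, define
\[
E^a(\xi)=\ell(t_a+\xi_a)-\ell(t_a)\in V,\qquad H(\xi)=\sum_{a=1}^dE^a(\xi).
\]
Then $e^{E^a(\xi)}\Lambda(t_a)=\Lambda(t_a+\xi_a)$.

Fix $r\in I_1$. Below, Lemma~\ref{lrules} is applied a fixed finite number of times, always with matrices that tend to the identity as $\xi\to0$. All resulting relations therefore hold with the subspace $V$, one open interval around $r$ and one constant, for all sufficiently small $\xi$. By \eqref{curve},
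\[
(e^{E^a(\xi)})_*\phi^{\theta'}\approx(e^{E^a(\xi)})_*\Lambda(t_a)_*\phi^\theta=\Lambda(t_a+\xi_a)_*\phi^\theta\approx\phi^{\theta'} .
\]
Composing these $d$ relations gives $(e^{H(\xi)})_*\phi^{\theta'}\approx\phi^{\theta'}$. Using \eqref{curve} at $t=0$, we obtain
\begin{equation}\label{nbhd}
(e^{H(\xi)}\Lambda(0))_*\phi^\theta\approx(e^{H(\xi)})_*\phi^{\theta'}\approx\phi^{\theta'} .
\end{equation}

The map $H$ is continuous, and $H(\xi)=L\xi+o(|\xi|)$ for an isomorphism $L:\R^d\to V$. Choose $\rho>0$ so small that \eqref{nbhd} and $|\xi-L^{-1}H(\xi)|\le\rho/2$ hold for $|\xi|\le\rho$. Let $E\in V$ satisfy $|L^{-1}E|\le\rho/2$. The map
\[
\xi\mapsto\xi-L^{-1}H(\xi)+L^{-1}E
\]
sends the cube $|\xi|\le\rho$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $H(\xi)=E$.

Thus \eqref{nbhd} holds with $H(\xi)$ replaced by any $E$ in a neighborhood of $0$ in $V$. After enlarging the constant, this is \eqref{hidden} with $\Lambda=\Lambda(0)$. It contradicts scale rigidity.\hfill$\blacksquare$

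\section{Proof of Theorem~\ref{t3}}\label{a2}

(i) Here $\omega\equiv0$. Suppose that \eqref{hidden} holds, and write $Q=e^E\Lambda=\diag\{q_j\}$. For $j<n$, \eqref{approx} reads
\[
[Q_*f]_j(z)-f_j(z)+(q_j/q_{j+1}-1)z_{j+1}+\kappa_jz_j=0 .
\]
The first two terms do not depend on $z_{j+1}$, and $\kappa$ is bounded. Letting $z_{j+1}\to\infty$ gives $q_j=q_{j+1}$. So every such $Q$ is a multiple $\mu$ of the identity, and $V\subseteq\R\mathbf 1$. The relation becomes
\begin{equation}\label{radial}
\mu f(z/\mu)-f(z)=-\kappa_1z\qquad(z_1\in I),
\end{equation}
where $\kappa_1$ may depend on $z$ and $\mu$.

If $V=\{0\}$, then $\lambda_1f(z/\lambda_1)=f(z)$ on an open set, and hence everywhere. The homogeneous Taylor components of $f$ at zero satisfy $(\lambda_1^{1-d}-1)f^{(d)}=0$. Either $|\lambda_1|\ne1$ and $f$ is linear, or $\lambda_1=-1$ and $f$ is odd.

If $V=\R\mathbf 1$, put $G_j(z)=z_1f_j(z)-z_jf_1(z)$. By \eqref{radial} and analyticity, $\mu^2G_j(z/\mu)=G_j(z)$ for all $z$ and for an interval of values $\mu$. So $G_j$ is a quadratic form. Its linear part $z_1f_j(0)-z_jf_1(0)$ vanishes, and $n\ge2$ gives $f(0)=0$. Write $f(z)=Az+\tilde f(z)$ with $\tilde f(z)=O(|z|^2)$. The terms of $G_j$ of degree above two vanish, so $z_1\tilde f_j=z_j\tilde f_1$. Hence $\tilde f(z)=c(z_1)z$ with $c(z_1)=\tilde f_1(z_1)/z_1$.

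Conversely, let $f=Ax+c(x_1)x$. Then \eqref{radial} holds with $\kappa_1=c(z_1)-c(z_1/\mu)$, which is bounded for bounded $I$ and $\mu$ near $2$. This gives a hidden scaling with $V=\R\mathbf 1$. If $f$ is odd and $-1\in S$, take all $\lambda_j=-1$ and $V=\{0\}$. Finally, $f_1\equiv0$ forces $c$ to be constant, and linear maps are odd. This gives the last two assertions.

(ii) We may shrink $I$ so that it is bounded. Since $\omega_1\ge1$, the first inequality in \eqref{approx} then holds for all bounded $\kappa$ and small $E$, after enlarging $K$. The second inequality reads $|D+\kappa_2z_2|\le K$.

Suppose that \eqref{hidden} holds. If $V\subseteq\R\times\{0\}$, then $\kappa_2=0$, and $E=0$ gives (a). Otherwise $V$ contains a vector $(c,1)$, and $E=(c,1)\ln\mu$ gives (b).

Conversely, (a) gives \eqref{hidden} with $V=\{0\}$. Under (b), take $V=\R\,(c,1)$ and $\kappa_2=-D\sgn(z_2)/(1+|z_2|)$. Then both $\kappa=\kappa_2(c,1)$ and $D+\kappa_2z_2=D/(1+|z_2|)$ are bounded, so \eqref{hidden} holds.\hfill$\blacksquare$

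\end{document}
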